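\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\bi}{\mathrm{bi}}
\newcommand{\po}{\mathrm{po}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}
\title{Sharp uniform approximations and limit laws for extreme shock models with a possibly increasing threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the extreme shock model of Cirillo and H\"usler, i.i.d.\ shocks may first raise and then lower the failure threshold. Their limit theorems require the convergence of an array of tail ratios and give no rate. We replace them by bounds that hold for all thresholds, using an approximating law built from the exact ratios.

Let $p\le r$ be the probabilities that a shock reaches the harmful and the strengthening level. For the joint law of the (smoothed) failure index and the two shock counts, the worst total variation error lies between $r/20$ and $r$. For the failure index alone, the worst Kolmogorov error is of order $\sqrt{pr}$, and we find its exact constant as $p/r\to0$. If the inter-arrival times have a positive finite mean, the approximation holds uniformly for the failure time as $p\to0$ if and only if their variance is finite. Finally, for monotone threshold arrays and a continuous shock distribution, we determine all limit laws of the failure index under affine normalization as $p\to0$.
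\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)$, $i\ge1$, be independent and identically distributed (i.i.d.) pairs. A system receives a shock of size $X_n$ at time $T_n=Y_1+\dots+Y_n$, where $Y_i\ge0$. In an extreme shock model it fails at the first shock that reaches its current threshold. One wants to know the law of the index $\nu$ of this shock and of the failure time $T_\nu$.

For a constant threshold $\nu$ is geometric, and exponential limits appear; see Gut and H\"usler (1999). Error bounds in this case belong to the theory of geometric sums (Kalashnikov, 1997). Gut and H\"usler (2005) let each nonfatal shock above a level $\beta$ lower the threshold. Cirillo and H\"usler (2011) added a running-in period, during which shocks in $[\gamma,\beta)$ raise it. Related work includes the urn approach of Cirillo and H\"usler (2009), and survival formulas for history-dependent models with Poisson or P\'olya arrivals (Cha and Finkelstein, 2011; Goyal et al., 2022).

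The main result of Cirillo and H\"usler (2011), Theorem 2 in the arXiv version, gives the joint limit of $\bar F(\beta)\nu$ and the numbers $k$ and $l$ of strengthening and weakening shocks, for each fixed pair $(k,l)$. Here $\bar F$ is the tail of the shock distribution. The theorem assumes that $\bar F(\gamma)\to0$ and that $\bar F(\beta)/\bar F(\gamma)$ and all the ratios $\bar F(\alpha_{k,l})/\bar F(\beta)$ have positive limits, where the $\alpha_{k,l}$ are the thresholds. Their Theorem 3 gives the limits of $\nu$ and $T_\nu$ when strengthening is asymptotically negligible. We know of no earlier error bound for this model, and of no description of its limit laws on other scales.

We remove these assumptions and find the sharp size of the error. Two classical ideas from Poisson approximation are used. The first is to bound a density ratio, as D\"umbgen and Wellner (2020) do for Bernoulli sums. The second is to express the error through second differences, as in the semigroup approach of Deheuvels and Pfeifer (1986). A direct use of the standard bound (Barbour and Hall, 1984) gives an error of order $\bar F(\gamma)$ for the distribution function of $\nu$. The true worst-case order turns out to be the geometric mean of $\bar F(\gamma)$ and $\bar F(\beta)$, so that $\gamma$ may even stay fixed.

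Section 2 fixes the model. Section 3 treats the distribution of $\nu$, and Section 4 that of $T_\nu$. In Section 5 we use the uniformity of the bounds to classify the limit laws. Section 6 contains closing remarks.

\section{The model with general thresholds}

Put $\bar F(x)=P\{X_1\ge x\}$. Fix levels $\gamma\le\beta$ with $\bar F(\beta)>0$, and thresholds $\alpha_{k,l}\in[\beta,\infty]$ for $k,l\ge0$. The system starts in state $(0,0)$. In state $(k,l)$, a shock $X$
\begin{itemize}
\item is fatal if $X\ge\alpha_{k,l}$;
\item is weakening, and leads to $(k,l+1)$, if $\beta\le X<\alpha_{k,l}$;
\item is strengthening, and leads to $(k+1,0)$, if $l=0$ and $\gamma\le X<\beta$.
\end{itemize}
Other shocks have no effect. Let $(K,L)$ be the state at failure, which Cirillo and H\"usler denote by $(N_+(\nu),N_-(\nu))$. Let $W$ be the index of the first shock $\ge\beta$. If the system never fails, $K$ is still finite, and we set $\nu=L=T_\nu=\infty$.

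The thresholds are \emph{monotone} if $\alpha_{k,l}$ is nondecreasing in $k$ and nonincreasing in $l$. They are \emph{additive} if
$$\alpha_{k,l}=\max(\beta,\alpha+b_k-c_l)$$
with finite $\alpha$ and finite nondecreasing sequences $b_k,c_l$ starting at $0$. This is the model of Cirillo and H\"usler with lower load limit $\beta$. Neither property is assumed unless stated. We write
$$p=\bar F(\beta),\qquad r=\bar F(\gamma),\qquad g=p/r,\qquad a_{k,l}=\bar F(\alpha_{k,l})/p .$$
These are exact ratios, not limits.

Infinite thresholds are only a convenience. If $\nu<\infty$ a.s., then \emph{capping}, that is, replacing $\alpha_{k,l}$ by $\min(\alpha_{k,l},M)$, leaves the whole history unchanged with probability tending to $1$ as $M\to\infty$.

Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $\dK$ is the Kolmogorov distance. The mass functions of $\Bin(n,\theta)$ and $\Po(x)$ are $\bi(\cdot\,;n,\theta)$ and $\po(\cdot\,;x)$. We write $\NB(n,\theta)$ for the number of trials up to the $n$th success when the success probability is $\theta$.

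\section{The distribution of $\nu$}

\subsection{The exact distribution}

Let $N$ be the number of shocks $\ge\gamma$ up to and including the fatal one. Consider the gaps between the indices of the shocks $\ge\gamma$, the indicators that these shocks are $\ge\beta$, and the sizes of the shocks $\ge\beta$. These are three independent i.i.d.\ sequences. The second determines $K$, and $L$ is determined by $K$ and the third. Hence
\begin{equation}\label{KL}
P\{K=k,L=l\}=g(1-g)^k\pi_k(l),\qquad \pi_k(l)=a_{k,l}\prod_{h<l}(1-a_{k,h}),
\end{equation}
as Cirillo and H\"usler found by summation. The same independence gives
\begin{equation}\label{rep}
N\sim K+1+\NB(L,g)\ \text{ given }(K,L),\qquad \nu\sim\NB(N,r)\ \text{ given }(N,K,L).
\end{equation}

Let $\Gamma_n$ and $\Gamma'_n$ be the partial sums of two sequences of standard exponential variables, all independent of each other and of the shocks. Our approximation of $p\nu$ is $Z=g\Gamma_N$. A geometric sum of exponential variables is exponential, so
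\begin{equation}\label{Z}
(Z,K,L)\overset{d}{=}(g\Gamma_{K+1}+\Gamma'_L,\,K,\,L),
\end{equation}
and $g\Gamma_{K+1}$ is standard exponential. The law in (\ref{Z}) depends only on $g$ and the array $a$. When needed we write $Z=Z(g,a)$.

\subsection{The approximation of the joint distribution}

Let $U$ be uniform on $(0,1)$ and independent of the shocks.

\begin{thm}\label{joint}
For all thresholds and all Borel sets $A$,
\begin{equation}\label{ratio}
(1-r)\,P\{(p(\nu-U),K,L)\in A\}\le P\{(Z,K,L)\in A\}.
\end{equation}
The total variation distance between these two vectors is at most $r$, and
\begin{equation}\label{sum}
\sum_{k,l}\sup_z\big|P\{p\nu\ge z,K=k,L=l\}-P\{Z\ge z,K=k,L=l\}\big|\le 2r .
\end{equation}
If all thresholds equal $\beta$, the total variation distance is at least $r/20$.
\end{thm}

\begin{proof}
For the upper bounds we may assume $r<1$. Condition on $(N,K,L)$ with $N=n<\infty$; if $N=\infty$ the two vectors coincide. For $x\in(m-1,m)$ with $m\ge n$, the ratio of the densities of $\nu-U$ and $Z/p=\Gamma_n/r$ is
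$$\frac{\binom{m-1}{n-1}r^n(1-r)^{m-n}}{r^nx^{n-1}e^{-rx}/(n-1)!}
=\frac{\po(m-n;(1-r)x)}{\po(m-1;x)}\le\frac{\rho((1-r)x)}{\rho(x)},$$
where $\rho(x)=\max_j\po(j;x)=\po(\lfloor x\rfloor;x)$. The function $x\rho(x)$ is continuous. Between integers its logarithmic derivative is $(\lfloor x\rfloor+1)/x-1>0$. So the ratio is at most $1/(1-r)$. This proves (\ref{ratio}) and the total variation bound, also conditionally on $(K,L)$.

Given $(K,L)$, the density of $Z$ is at most $1/g$. Removing the shift $pU$ therefore costs at most $p/g=r$, and (\ref{sum}) follows.

If all thresholds equal $\beta$, then $L=0$ and $N=K+1$. Given $N=n$ and with $y=n^{-1/2}$, we have $|Ee^{iy\Gamma_n}|=(1+1/n)^{-n/2}$, whereas
\begin{align*}
|Ee^{iyr(\nu-U)}|&=\Big(1+\frac{2(1-r)(1-\cos yr)}{r^2}\Big)^{-n/2}\,\frac{\sin(yr/2)}{yr/2}\\
&\ge\Big(1+\frac{1-r}{n}\Big)^{-n/2}-\frac{r^2}{24}.
\end{align*}
On $[0,1]$ the derivative of $\theta\mapsto(1+\theta/n)^{-n/2}$ is at most $-1/(4\sqrt e)$. Thus the two moduli differ by at least $r/(4\sqrt e)-r^2/24\ge r/10$. The conditional total variation distance is then at least $r/20$ for every $n$. Averaging over $K$ completes the proof.
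\end{proof}

Suppose that $r\to0$ and that $g$ and the $a_{k,l}$ converge, the limit of $g$ being positive. Then (\ref{KL}), (\ref{Z}) and (\ref{sum}) give Theorem 2 of Cirillo and H\"usler; their integrals are the convolution in (\ref{Z}). If the limits $a_{k,l}$ do not depend on $k$, then $K$ and $L$ are independent in the limit. In that case $Z\overset d=\Gamma'_{L+1}$, which is the law in their Theorem 3.

\subsection{The sharp error for the marginal distribution}

By Theorem \ref{joint}, uniform approximation of the joint law in total variation requires $r\to0$. For $\nu$ alone this is not needed. We first record some local estimates of a standard kind.

\begin{lem}\label{local}
Let $V$ be a sum of finitely many independent Bernoulli and Poisson variables, with mean $\eta$, variance $v$ and mass function $u$.

i) The function $u$ is unimodal, $u(n)\le C(1+v)^{-1/2}$, and $|u(n)-u(n-1)|\le C(1+v)^{-1}$. If $V$ is binomial, then also $(n-\eta)^2u(n)\le C(1+v)^{1/2}$.

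ii) If $v>0$ and $R(v)=v^{-1/2}(1+v)^{-1}$, then
$$-C\big(1+(n-\eta)^2\big)R(v)\le u(n)-(2\pi v)^{-1/2}\le CR(v).$$
\end{lem}

\begin{proof}
i) As a convolution of log-concave mass functions, $u$ is log-concave and hence unimodal. The characteristic function $\chi$ of $V-\eta$ satisfies
$$|\chi(y)|\le e^{-v(1-\cos y)}\le e^{-2vy^2/\pi^2},\qquad |y|\le\pi .$$
Fourier inversion gives the first two bounds.

Let $V$ be binomial and $d=|n-\eta|$. For $d\le4\sqrt{1+v}$ the third bound follows from the first. Otherwise, since the mode is within $1$ of $\eta$, at least $d/2$ integers $j$ satisfy $|j-\eta|\ge d/2$ and $u(j)\ge u(n)$. Chebyshev's inequality then gives $d^2u(n)\le8v/d$, which suffices.

ii) The claim is trivial for $v\le1$, so let $v>1$. A Bernoulli($\theta$) term contributes $-\theta(1-\theta)e^{iy}(1-\theta+\theta e^{iy})^{-2}$ to $(\log\chi)''$, and a $\Po(x)$ term contributes $-xe^{iy}$. For $|y|\le1/2$, Taylor's formula therefore gives
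$$\log|\chi(y)|=-vy^2/2+O(vy^4),\qquad \arg\chi(y)=O(v|y|^3).$$
In the inversion formula
$$u(n)=\frac1{2\pi}\int_{-\pi}^{\pi}|\chi(y)|\cos\big(\arg\chi(y)-(n-\eta)y\big)\,dy$$
the range $|y|>1/2$ contributes $O(v^{-3/2})$. On $|y|\le 1/2$, the modulus $|\chi(y)|$ differs from $e^{-vy^2/2}$ by at most $Cvy^4e^{-2vy^2/\pi^2}$. There the cosine lies between $1-C(v^2y^6+(n-\eta)^2y^2)$ and $1$. Integration gives the claim.
\end{proof}

\begin{thm}\label{sharp}
Let $\Delta$ be the supremum of $\dK(p\nu,Z)$ over all thresholds, for given $F$, $\gamma$ and $\beta$. Then
\begin{equation}\label{const}
\Delta=\frac{\sqrt{pr}}{2\sqrt{\pi e}\,\big(1+\sqrt{1-r}\big)}+O(p),
\end{equation}
and $C^{-1}\sqrt{pr}\le\Delta\le C\sqrt{pr}$. The same statements hold for the supremum over additive thresholds.
\end{thm}

\begin{proof}
If all thresholds equal $\beta$, then $P\{\nu=1\}=p$, so $\Delta\ge p/2$. Together with (\ref{const}) this gives the two-sided bound. If $g\ge1/2$, then $r\le2p$ and (\ref{const}) follows from (\ref{sum}). So let $p\le g<1/2$, and put
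$$f(n)=P\{N=n\},\qquad \Err(m)=P\{Z>pm\}-P\{\nu>m\}.$$
A fatal shock is $\ge\beta$, so $f(n)\le g$. Hence the density $g^{-1}\sum_nf(n)\po(n-1;z/g)$ of $Z$ is at most $1$. It follows that $|\Err(1)|\le p$ and
$$\dK(p\nu,Z)=\sup_{m\ge2}|\Err(m)|+O(p),$$
where $m$ runs over integers. Fix $m\ge2$.

\medskip\noindent
i) \emph{Interpolation.} Let $\psi(n)=P\{N>n\}$. For $s\in[0,1]$ consider the sums of independent variables
$$S_s=\Bin(m,rs)+\Po(mr(1-s)),\qquad V_s=\Bin(m-1,rs)+\Po(mr(1-s)).$$
By (\ref{rep}) and the definition of $Z$, we have $\Err(m)=E\psi(S_0)-E\psi(S_1)$. With $\nabla$ the forward difference,
$$\frac{d}{ds}E\psi(S_s)=mr\big[E\nabla\psi(V_s)-E\nabla\psi(S_s)\big]=-mr^2s\,E\nabla^2\psi(V_s).$$
Therefore
\begin{equation}\label{interp}
\Err(m)=mr^2\int_0^1s\,E\big[f(V_s+1)-f(V_s+2)\big]\,ds .
\end{equation}
We split $f=f_0+f_1$ according to whether $L=0$ or $L\ge1$.

\medskip\noindent
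ii) \emph{The part $L\ge1$.} For $l\ge1$ let $q_l(j)=P\{\NB(l,g)=j\}$. This equals $g\,\bi(l-1;j-1,g)$ for $j\ge1$ and vanishes for $j\le0$. By (\ref{KL}) and (\ref{rep}),
$$f_1(n+1)=\sum_{k\ge0}g(1-g)^k\sum_{l\ge1}\pi_k(l)\,q_l(n-k).$$
We have $|q_l(1)-q_l(0)|\le g$. For $j\ge1$, Lemma \ref{local} gives
$$|q_l(j+1)-q_l(j)|=g^2\big|\bi(l-2;j-1,g)-\bi(l-1;j-1,g)\big|\le\frac{Cg^2}{1+gj}.$$
Now $1+gn\le(1+gk)(1+g(n-k))$ for $k\le n$, and $\sum_kg(1-g)^k(1+gk)\le2$. Hence
$$|f_1(n+1)-f_1(n+2)|\le g^2(1-g)^n+\frac{Cg^2}{1+gn}\le\frac{Cg}{n+1}.$$
Moreover,
$$E\frac1{V_s+1}=\int_0^1Ex^{V_s}\,dx\le\int_0^1e^{-(1-x)EV_s}\,dx\le\frac2{1+EV_s}\le\frac2{mr}.$$
So $f_1$ contributes $O(rg)=O(p)$ to (\ref{interp}).

\medskip\noindent
iii) \emph{The part $L=0$.} Here $f_0(n+1)=g(1-g)^na_{n,0}$. Put $w_s(n)=(1-g)^nP\{V_s=n\}$ and
$$\Lambda_s=\sum_nw_s(n)=(1-ps)^{m-1}e^{-mp(1-s)}\le e^{p-mp}.$$
Summation by parts gives
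\begin{align*}
E\big[f_0(V_s+1)-f_0(V_s+2)\big]&=g\sum_{n\ge0}a_{n,0}\big[w_s(n)-w_s(n-1)\big]\\
&\quad+g^2\sum_{n\ge0}a_{n,0}\,w_s(n-1).
\end{align*}
The last term contributes at most $mp^2e^{1-mp}\le p$ to (\ref{interp}). Thus
\begin{equation}\label{main}
\Err(m)=mpr\int_0^1s\sum_{n\ge0}a_{n,0}\big[w_s(n)-w_s(n-1)\big]\,ds+O(p).
\end{equation}

The sequence $w_s/\Lambda_s$ is the mass function of
$$\Bin\Big(m-1,\frac{rs(1-g)}{1-ps}\Big)+\Po\big(mr(1-s)(1-g)\big).$$
Its mean and variance are
\begin{align*}
\tilde\eta_s&=(1-g)\Big[\frac{(m-1)rs}{1-ps}+mr(1-s)\Big],\\
\tilde v_s&=(1-g)\Big[\frac{(m-1)rs(1-rs)}{(1-ps)^2}+mr(1-s)\Big].
\end{align*}
With $v_s=mr(1-rs^2)$ we have $(1-g)(1-1/m)v_s\le\tilde v_s\le(1-p)^{-2}v_s$. For $s<1$ it follows that
\begin{equation}\label{var}
\tilde v_s^{-1/2}=v_s^{-1/2}\big(1+O(g+1/m)\big),\qquad R(\tilde v_s)\le CR(v_s).
\end{equation}
We shall also use
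\begin{align}
mpr\int_0^1\frac{s\,ds}{\sqrt{2\pi v_s}}&=\frac{\sqrt{pr}\,\sqrt{mp}}{\sqrt{2\pi}\,(1+\sqrt{1-r})},\label{I1}\\
mpr\int_0^1sR(v_s)\,ds&\le\pi p.\label{I2}
\end{align}
The first formula is a direct integration. For $r\le1/2$, the second follows from $R(v_s)\le1/(2v_s)\le1/(mr)$. For $r>1/2$, substitute $v=v_s$ and use $\int_0^\infty R(v)\,dv=\pi$ to obtain the bound $\pi g/2\le\pi p$.

\medskip\noindent
iv) \emph{The upper bound.} Since $w_s$ is unimodal and $0\le a_{n,0}\le1$, the sum in (\ref{main}) has modulus at most $\max_nw_s(n)$. Lemma \ref{local} and (\ref{var})--(\ref{I2}) give
$$|\Err(m)|\le\frac{\sqrt{pr}\,\sqrt{mp}\,e^{-mp}}{\sqrt{2\pi}\,(1+\sqrt{1-r})}\big(1+C(g+1/m)\big)+Cp .$$
The terms with $g$ and $1/m$ are $O(p)$, because $g\sqrt{pr}=p\sqrt g$ and $\sqrt{pr}\sqrt{mp}/m=p\sqrt{r/m}$. The maximum of $\sqrt z\,e^{-z}$ is $(2e)^{-1/2}$, attained at $z=1/2$. This proves the upper bound in (\ref{const}).

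\medskip\noindent
v) \emph{The lower bound.} Take $m=\lceil1/(2p)\rceil$ and $j=\lfloor mr(1-g)\rfloor$. Let $\alpha_{k,0}=\infty$ for $k>j$, and let all other thresholds equal $\beta$. The sum in (\ref{main}) is then $w_s(j)$. Uniformly in $s$, we have $\tilde\eta_s=j+O(1)$ and $\Lambda_s=e^{-1/2}+O(p)$. The lower bound in Lemma \ref{local}, with (\ref{var})--(\ref{I2}), shows that $\Err(m)$ is at least the main term in (\ref{const}) minus $Cp$.

After capping at $M$, these thresholds are additive, with $\alpha=\beta$, $b_k=(M-\beta)1\{k>j\}$ and $c_l=(M-\beta)1\{l\ge1\}$. Letting $M\to\infty$ gives the last assertion.
\end{proof}

The main term in (\ref{const}) dominates as $g\to0$, that is, when the running-in period contains many strengthening shocks. In all cases the error is at most $C\sqrt p$. So $\bar F(\beta)\to0$ is the only condition needed for the approximation of $\nu$.

\section{The distribution of $T_\nu$}

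Let $0<\mu=EY_1<\infty$, $\sigma^2=\mathrm{Var}\,Y_1$ and $D_m=T_m-m\mu$. The dependence between $X_i$ and $Y_i$ is arbitrary. The law of large numbers is not enough for a uniform result, because $\nu$ may be concentrated in a window much narrower than its mean. We use the following local bounds instead, with $\lambda_x=\sqrt{1+px}$.

\begin{lem}\label{conc}
Let $p\le1/2$. For all thresholds and all $m\ge1$, we have $P\{\nu=m\}\le Cp/\lambda_m$. If $\sigma<\infty$, then also $E[D_m^2;\nu=m]\le C\sigma^2\lambda_m$.
\end{lem}

\begin{proof}
Let $Q_l(n)=P\{\NB(l,p)=n\}$ for $l,n\ge0$. Put $\omega_0=1$ and $\omega_n=p/\lambda_n$ for $n\ge1$. Since $Q_l(n)=p\,\bi(l-1;n-1,p)$ for $n\ge1$, Lemma \ref{local} gives
\begin{equation}\label{Q}
Q_l(n)\le C\omega_n,\qquad (l-np)^2Q_l(n)\le C\omega_n\lambda_n^2 .
\end{equation}
Using $\lambda_m\le\lambda_w\lambda_{m-w}$ for $w<m$, and $(1-p)^{m-1}\lambda_m^5\le C$ for $w=m$, we also get
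\begin{equation}\label{conv}
\sum_{w=1}^mp(1-p)^{w-1}\lambda_w^4\,\omega_{m-w}\le Cp/\lambda_m .
\end{equation}

Let $\mathcal G$ be generated by $W$ and the pairs $(X_i,Y_i)$ with $i<W$. It determines $K$. Consider the successive pairs with $X_i\ge\beta$, the successive pairs after $W$ with $X_i<\beta$, and the indicators $1\{X_i\ge\beta\}$ for $i>W$. These three i.i.d.\ sequences are independent of each other and of $\mathcal G$. Given $\mathcal G$, the variable $L+1$ is a stopping time for the first sequence, and $\nu-W$ is the position of the $L$th success in the third. Hence
$$P\{\nu=W+n\mid\mathcal G\}=\sum_l\pi_K(l)Q_l(n)\le C\omega_n,$$
and the first claim follows from (\ref{conv}).

For the second, let $\mu_+,\sigma_+^2$ be the mean and variance of $Y_1-\mu$ given $X_1\ge\beta$. Define $\mu_-,\sigma_-^2$ likewise given $X_1<\beta$, and put $\delta=\mu_+-\mu_-$. Then $\mu_+=(1-p)\delta$, $\mu_-=-p\delta$ and
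$$\sigma^2=p\sigma_+^2+(1-p)\sigma_-^2+p(1-p)\delta^2 .$$
So $\sigma_+^2$ and $\delta^2$ are at most $2\sigma^2/p$, and $\sigma_-^2\le2\sigma^2$. On $\{W=w,L=l,\nu=w+n\}$ we have
$$D_\nu=D_{w-1}+A^+_{l+1}+A^-_{n-l}+\mu_++\delta(l-np),$$
where $A_j^+$ and $A_j^-$ are the centred partial sums of the $Y$-components in the first and second sequences.

Consider $A^+$, and put $J=\lfloor2np\rfloor+1$. Wald's identity at the stopping time $\min(L,J)+1$ and (\ref{Q}) give
$$\sum_{l\le J}E[(A_{l+1}^+)^2;L=l\mid\mathcal G]\,Q_l(n)\le C\omega_n(J+1)\sigma_+^2\le C\omega_n\lambda_n^2\sigma_+^2 .$$
The terms with $l>J$ vanish if $n=0$. If $n\ge1$ and $B\sim\Bin(n-1,p)$, their sum is at most
$$\sigma_+^2\sum_{l>J}(l+1)Q_l(n)\le3p\sigma_+^2E[B;B>2np]\le6p\sigma_+^2E|B-EB|\le6\omega_n\lambda_n^2\sigma_+^2 .$$
The other terms of $D_\nu$ are bounded directly, by independence and (\ref{Q}). Altogether, on $\{W=w\}$,
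$$E[D_\nu^2;\nu=w+n\mid\mathcal G]\le C\omega_n\big(D_{w-1}^2+\sigma^2\lambda_n^2/p\big).$$
Finally,
$$E[D_{w-1}^2\mid W=w]=(w-1)\sigma_-^2+(w-1)^2p^2\delta^2\le2\sigma^2\lambda_w^4/p .$$
Take $n=m-w$ and note that $\lambda_w^4+\lambda_n^2\le2\lambda_w^4\lambda_m^2$. Summing over $w$ with (\ref{conv}) proves the claim.
\end{proof}

\begin{thm}\label{time}
Let $0<\mu<\infty$.

i) If $\sigma<\infty$, then for all thresholds
$$\dK(pT_\nu/\mu,Z)\le C\Big(\sqrt{pr}+\frac\sigma\mu\sqrt p\Big).$$

ii) If $\sigma=\infty$, then for all $\gamma\le\beta$ with $p>0$, the supremum of $\dK(pT_\nu/\mu,Z)$ over additive thresholds is at least $1/2$.
\end{thm}

\begin{proof}
i) Put $\tau=\sigma/\mu$ and $\epsilon=\tau\sqrt p+p$. By Theorem \ref{sharp} it suffices to show $\dK(T_\nu/\mu,\nu)\le C\epsilon$, and we may assume $\epsilon\le1/2$. For $x\ge0$,
$$|P\{T_\nu\le\mu x\}-P\{\nu\le x\}|\le\sum_{m\ge1}P\{\nu=m,\ |D_m|\ge\mu|m-x|\}.$$
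Let $h=\epsilon\lambda_x/p\ge1$. At most $3h$ integers satisfy $|m-x|\le h$, and for these $\lambda_m^2\ge\lambda_x^2/2$. By Lemma \ref{conc} they contribute at most $Chp/\lambda_x=C\epsilon$.

For the other terms we use Markov's inequality, Lemma \ref{conc} and $\lambda_m\le\lambda_x+\sqrt{p|m-x|}$. They contribute at most
$$C\tau^2\sum_{|m-x|>h}\frac{\lambda_m}{(m-x)^2}\le C\tau^2\Big(\frac{\lambda_x}h+\sqrt{\frac ph}\Big)\le\frac{C\tau^2p}{\epsilon}\le C\epsilon .$$

ii) Let $\alpha_{k,l}=\infty$ for $l<n-1$ and $\alpha_{k,l}=\beta$ otherwise. These thresholds become additive after capping. Here $Z\overset d=\Gamma_n$, and $T_\nu$ is a sum of $n$ independent copies of $T_W$.

Since $T_W\ge Y_1$, its variance is infinite. Let $\varphi$ be its characteristic function. Fatou's lemma, applied to the symmetrization of $T_W$, gives $(1-|\varphi(y)|^2)/y^2\to\infty$ as $y\to0$. Hence $|\varphi(y/\sqrt n)|^n\to0$ for $y\ne0$.

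The inequality of Esseen (1968) states that, for any random variable $S$ and any $h>0$,
$$\sup_xP\{x\le S\le x+h\}\le Ch\int_{|y|\le1/h}|Ee^{iyS}|\,dy .$$
By dominated convergence, $P\{|pT_\nu/\mu-n|\le M\sqrt n\}\to0$ for each fixed $M$. On the other hand, $P\{|Z-n|\le M\sqrt n\}\ge1-M^{-2}$. Let first $n$ and then $M$ tend to infinity.
\end{proof}

Both terms in i) are needed. For constant $Y_i$ the first is attained, by Theorem \ref{sharp}. For the second, let all thresholds equal $\beta$, let $p<1$ and $\tau^2\le(1-p)/p$, and take
$$Y_i=\mu+\mu\tau\,\frac{1\{X_i\ge\beta\}-p}{\sqrt{p(1-p)}} .$$
Then $\sigma=\mu\tau$ and $pT_\nu/\mu>\tau\sqrt{p(1-p)}$, while $Z$ is standard exponential. So the distance is at least $1-\exp(-\tau\sqrt{p(1-p)})$.

\section{The possible limit distributions}

Fix a continuous shock distribution $F$. Consider sequences of models, indexed by $t$, with monotone thresholds, $p_t\to0$ and $g_t\to g\in[0,1]$. Let $\mathcal L_g$ be the class of nondegenerate laws on $\mathbb R$ that arise as weak limits of $(p_t\nu_t-d_t)/s_t$ for such a sequence and some constants $d_t\in\mathbb R$, $s_t>0$.

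For a law $G$ write $\bar G(x)=G((x,\infty))$. We say that $G$ has \emph{increasing failure rate} (IFR) if $\bar G$ is log-concave on $\mathbb R$. Point masses are included. We write $G\preceq H$ for the hazard rate order:
$$\bar G(x)\bar H(y)\ge\bar G(y)\bar H(x)\qquad\text{for all }x\le y .$$

\begin{thm}\label{class}
Let $F$ be continuous.

i) For $0<g\le1$, a nondegenerate law $G$ belongs to $\mathcal L_g$ if and only if one of the following holds.
\begin{itemize}
\item[(A)] Up to location and scale, $G$ is the law of an a.s.\ finite $Z(g,a)$, where $a_{k,l}\in[0,1]$ is nonincreasing in $k$ and nondecreasing in $l$.
\item[(B)] $G=\sum_{k\ge0}g(1-g)^kG_k$ for some IFR laws $G_0\preceq G_1\preceq\cdots$.
\end{itemize}

ii) $\mathcal L_1$ is the class of all nondegenerate IFR laws, and $\mathcal L_0$ is the class of all nondegenerate laws. In these two cases every limit can be obtained with additive thresholds.

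iii) If $0<\mu<\infty$ and $\sigma<\infty$, the same statements hold for $T_\nu$.
\end{thm}

\begin{proof}
The Kolmogorov distance is invariant under changes of location and scale. By Theorems \ref{sharp} and \ref{time}, we may therefore replace $p_t\nu_t$, and in iii) also $p_tT_{\nu_t}/\mu$, by $Z_t$ in the form (\ref{Z}). So it suffices to prove i) and ii).

\medskip\noindent
\emph{A preliminary fact.} For monotone thresholds put $\Pi_k(l)=\prod_{h<l}(1-a_{k,h})$. Given $K=k$, the variable $\Gamma'_{L+1}$ has the law $H_k$ with
$$\bar H_k(x)=\sum_{l\ge0}\Pi_k(l)\,\po(l;x),\qquad x\ge0 .$$
Its failure rate at $x>0$ is the mean of $a_{k,l}$ under weights proportional to $\Pi_k(l)x^l/l!$. The derivative of this mean is $1/x$ times the covariance of $a_{k,l}$ and $l$, which is nonnegative. So $\bar H_k$ is log-concave, a fact due to Esary, Marshall and Proschan (1973). Also, for $0\le x\le y$,
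\begin{align*}
&\bar H_k(x)\bar H_{k+1}(y)-\bar H_k(y)\bar H_{k+1}(x)\\
&\quad=\sum_{l<j}\big[\Pi_k(l)\Pi_{k+1}(j)-\Pi_k(j)\Pi_{k+1}(l)\big]\big[\po(l;x)\po(j;y)-\po(j;x)\po(l;y)\big].
\end{align*}
Both brackets are nonnegative, so $H_k\preceq H_{k+1}$.

Log-concavity and the order $\preceq$ are preserved by a common change of location and scale. They are also preserved by weak limits: the defining inequalities pass to the limit at continuity points and extend by right continuity.

\medskip\noindent
\emph{Necessity in i).} Let $(Z_t-d_t)/s_t$ converge in law to $G$. The first bound of Lemma \ref{conc} shows that $s_t$ stays away from $0$. Passing to a subsequence, assume $s_t\to s\in(0,\infty]$.

Suppose $s<\infty$. The same bound rules out $d_t\to+\infty$ along a subsequence, and $Z_t\ge0$ rules out $d_t\to-\infty$. Thus $d_t$ is bounded, so $Z_t$ and hence $L_t$ are tight. Along a further subsequence, $d_t$ and all the $a_{k,l}(t)$ converge. By (\ref{KL}) and tightness, $(K_t,L_t)$ converges in law to the a.s.\ finite pair defined by $g$ and the limiting array. Now (\ref{Z}) gives (A).

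Suppose $s=\infty$. Since $g_t\Gamma_{K_t+1}$ is standard exponential, $(\Gamma'_{L_t+1}-d_t)/s_t$ also converges to $G$. Its law is the mixture of the normalized laws $H_{k,t}$, with weights tending to $g(1-g)^k$. Each component with a positive limiting weight is tight. Along a diagonal subsequence these components converge to laws $G_k$, and the preliminary fact gives (B). If $g=1$, we set $G_k=G_0$ for all $k$.

\medskip\noindent
\emph{Sufficiency in i).} By continuity of $F$, we can choose $p_t\to0$ with $g_t=g$. Any array as in (A) is realized by the monotone thresholds $\alpha_{k,l}=\inf\{x\ge\beta:\bar F(x)\le p_ta_{k,l}\}$. For (A), keep the array fixed.

For (B), take $s_t\to\infty$ and $d_t=s_t^{3/2}$. It suffices to arrange that
\begin{equation}\label{Llim}
(L_t-d_t)/s_t\ \text{ converges in law to }G .
\end{equation}
Indeed, by (\ref{Z}), $Z_t-L_t$ is then at most of order $s_t^{3/4}$ in probability. Put $x_l=(l-d_t)/s_t$ and
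$$a_{k,l}=1-\bar G_k(x_{l+1})/\bar G_k(x_l),$$
with $a_{k,l}=1$ if $\bar G_k(x_l)=0$. This array is nondecreasing in $l$ by log-concavity. It is nonincreasing in $k$ because $G_k\preceq G_{k+1}$, which also implies $\bar G_k\le\bar G_{k+1}$. For fixed $k$ and large $t$,
$$P\{L_t\ge l\mid K_t=k\}=\bar G_k(x_l)/\bar G_k(x_0).$$
Since $x_0\to-\infty$ and the mesh $1/s_t$ tends to $0$, (\ref{Llim}) follows.

\medskip\noindent
\emph{Proof of ii).} For $g=1$, case (B) says that $G$ is IFR. In case (A), $Z(1,a)$ has the IFR law $H_0$. The construction above may use $\gamma=\beta$. It then involves only the row $k=0$, which has the form $\alpha-c_l$ after capping at a sufficiently high level $M_t$.

For $g=0$, let $G$ be any law, with quantile function $G^{-1}$. Choose $p_t\to0$ and $g_t\to0$, keep $s_t$ and $d_t$ as above, and put
$$n_k=\Big\lfloor\max\big\{0,\ d_t+s_tG^{-1}\big(1-(1-g_t)^{k+1}\big)\big\}\Big\rfloor .$$
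This sequence is nondecreasing in $k$, so the thresholds $\alpha_{k,l}=\max(\beta,\beta+M_t(n_k-l))$ are additive. If $M_t$ is large enough, then $P\{L_t=n_{K_t}\}\to1$. The variable $1-(1-g_t)^{K_t+1}$ converges in law to the uniform distribution, and $G^{-1}$ is continuous almost everywhere. So (\ref{Llim}) holds.
\end{proof}

The laws of Cirillo and H\"usler belong to family (A), which lives on the scale $1/\bar F(\beta)$. Family (B) appears on larger scales. An IFR law is absolutely continuous apart from at most one atom, so no member of $\mathcal L_g$ with $g>0$ has a singular continuous part. Thus $g=0$ is the only case in which every nondegenerate law is a limit.

\section{Conclusion}

For i.i.d.\ shocks, the single family $Z(g,a)$ approximates the failure index uniformly over all thresholds. The worst error has order $\bar F(\gamma)$ in total variation for the smoothed joint law, and order $\sqrt{\bar F(\beta)\bar F(\gamma)}$ in Kolmogorov distance for the marginal law. For inter-arrival times with a positive finite mean, finite variance is exactly the condition under which the uniform approximation passes to the failure time.

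The classification in Theorem \ref{class} is complete for monotone thresholds and continuous $F$. For additive thresholds it is complete when $g$ is $0$ or $1$. When $0<g<1$, it gives a necessary condition for additive thresholds, and we do not claim that they produce every law in (A) and (B).

\end{document}
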